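# The Price of One-Way Doors in Adversarial Deterministic MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

An adversarial deterministic Markov decision process forces linear regret when two strongly connected components of its graph contain cycles. We study the coefficient of $T$ in this regret. With bandit feedback it is always at least $0.3178\ldots$, and this constant is optimal. Our main result is that on every graph with $k$ such components the coefficient is at least $1-O(k^{-c})$, for a very small absolute constant $c>0$. The adversary is oblivious. When the components are aperiodic, the polynomial form of this bound cannot be improved. Full information behaves very differently: for $k$ aperiodic components in series, the coefficient is $1-(1+o(1))\ln\ln k/\ln k$.

## 1. Introduction

Some decisions cannot be undone. Picture a cleaning robot in a house whose rooms are joined by one-way doors. When the robot finds no dirt, it may be in a bad room, or it may be in the best room at a bad moment. Waiting costs time, and leaving is final. We ask how much a learner can still achieve in such a house.

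The model is the *adversarial deterministic Markov decision process* (ADMDP). The player knows a horizon $T$ and a finite directed graph $G=(\mathcal V,\mathcal E)$ with an initial state $v_0$. Every state is reachable from $v_0$ and has an outgoing edge. An oblivious adversary fixes loss functions $f_1,\dots,f_T:\mathcal E\to[0,1]$. The player, who may randomize, then walks along edges $e_1,\dots,e_T$, starting at $v_0$. Under *bandit feedback* she sees only $f_s(e_s)$ at step $s$. Under *full information* she sees all of $f_s$ after the step. We call one minus the loss the *reward*.

A *policy* selects one outgoing edge at each state, and so determines a walk from $v_0$. The *regret* is the total reward of the best policy minus the player's expected total reward. We write $R(G,T)$ for the minimax regret under bandit feedback and $R^{\rm full}(G,T)$ for the minimax regret under full information.

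A *room* is a strongly connected component that contains a cycle. A graph is a *corridor* if its rooms are totally ordered by reachability. A corridor of single-state rooms is essentially an adversarial multi-armed bandit whose arms must be tried in a fixed order and can never be revisited.

### 1.1. Related Work and Our Contribution

Dekel & Hazan (2013), improving on Arora et al. (2012), obtained regret $O(T^{2/3})$ on strongly connected graphs. Dekel et al. (2014) showed that this exponent is optimal. Later work treats full information (Chandrasekaran & Tewari, 2021) and stochastic transitions (Dai et al., 2022), still assuming that all states communicate.

For graphs with two or more rooms, Theorem 3.1 of Dekel & Hazan gives regret $\Omega(T)$, with an unspecified constant. This leaves open whether the player loses a small part of the available reward or nearly all of it. We know of no sharper earlier bound. We prove three results.

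1. **Two rooms.** Every graph with at least two rooms has $R(G,T)\ge\rho_*T-|\mathcal V|-1$, where $\rho_*=0.3178\ldots$. A corridor of two aperiodic rooms attains this constant (Section 3).

2. **Many rooms.** Every graph with $k$ rooms has $R(G,T)\ge(1-Ck^{-c})T-2|\mathcal V|$, for absolute constants $C,c>0$. So a fixed policy can be rewarded almost always while the player is almost never rewarded. With aperiodic rooms, the coefficient of $T$ is at most $1-\Omega(1/k)$, and at most $1-\Omega(k^{-1/2})$ in a corridor (Section 4).

3. **Full information.** In a corridor of $k$ aperiodic rooms, the coefficient is $1-(1+o(1))\ln\ln k/\ln k$, and no graph with $k$ rooms does asymptotically better (Section 5).

The second result is the main one. Together with the third, it shows that the margin by which the player beats the trivial bound $T$ decays polynomially in $k$ under bandit feedback, while under full information it can decay only logarithmically. This separation is asymptotic. Our proof gives $c=10^{-10}$, and we do not determine the best exponent.

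The closest work on irreversible choice is by Awerbuch et al. (1996). They show that with full information, a single commitment to one of $k$ options can earn an $\Omega(1/\log k)$ share of a promised, sufficiently large, best payoff. Part (c) of our Theorem 5.1 is a version of their result, included for comparison. Random thresholds like ours are standard in online search (El-Yaniv et al., 2001). Farias & Madan (2011) study irrevocable bandits in a Bayesian model. Feige et al. (2014) prove nearly linear regret for a different problem, in which the player loses track of the state of a reference policy.

The main proof borrows three tools. The first is a Gaussian process of logarithmic depth and width, as in Dekel et al. (2014). The second is the size-biasing of a multiplicative cascade (Kahane & Peyrière, 1976). The third is the use of Hilbert's matrix to detect a logarithm in a triangular structure (Kwapień & Pełczyński, 1970).

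## 2. Preliminaries

Write $[n]=\{1,\dots,n\}$. We number the rooms $1,\dots,k$ so that every walk visits them in increasing order, possibly skipping some.

A room is *aperiodic* if its cycle lengths have greatest common divisor 1. In that case any two of its states are joined by walks of every sufficiently large length. Only our upper bounds assume aperiodicity. A periodic room can hide a further irreversible choice: if $v_0$ leads to both states of a 2-cycle that has no other outgoing edges, the first step fixes the phase forever.

For lower bounds we use *tables* $g:[k]\times[N]\to\{0,1\}$. Split the game into $N$ *rounds* of $\lfloor T/N\rfloor$ steps. In round $t$, every edge inside room $z$ has reward $g(z,t)$. All other edges, and all leftover steps, have reward 0.

The player *inspects* $(z,t)$ if she traverses an edge inside room $z$ during round $t$. She *wins* round $t$ if she inspects some pair $(z,t)$ with $g(z,t)=1$.

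**Lemma 2.1.** *Fix either feedback model and let $N\le|\mathcal V|$. Suppose that a random table satisfies $\mathbf E\max_z\sum_tg(z,t)\ge(1-\epsilon_1)N$, and that every deterministic player wins at most $\epsilon_2N$ rounds in expectation. Then the minimax regret is at least $(1-\epsilon_1-\epsilon_2)T-2|\mathcal V|$.*

*Proof.* Minimax regret is nonnegative, so assume $\epsilon_1+\epsilon_2\le1$. For each room, some policy reaches a cycle of that room within $|\mathcal V|$ steps and stays on it. A randomized player is a mixture of deterministic ones. Her regret, averaged over the table, is therefore at least $\lfloor T/N\rfloor N(1-\epsilon_1-\epsilon_2)-|\mathcal V|$. □

For upper bounds we use the *room game*. The adversary fixes $g:[k]\times[N]\to[0,1]$. In round $t$ the player picks a room $z_t$ and earns $g(z_t,t)$. The first room is arbitrary, and each later room must equal, or be reachable from, the previous one. Feedback is bandit or full, and regret is measured against the best room.

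**Lemma 2.2.** *Suppose that all rooms are aperiodic and that the $N$-round room game has a strategy with regret at most $\rho N$. Then, with the same type of feedback, the ADMDP has a strategy with regret at most $\rho T+O(T^{2/3})$. The hidden constant depends on $G$ and $N$.*

*Proof.* Inside an aperiodic room, the epoch method of Dekel & Hazan has regret $O(T^{2/3})$ against every simple cycle in every phase. Indeed, treat these finitely many phased cycles as the arms of Exp3, whose regret over $J$ pulls is $O(\sqrt J)$ (Auer et al., 2002). Make one pull per epoch of $\lceil T^{1/3}\rceil$ steps, and spend a constant number of steps of each epoch joining the chosen cycle.

Fix a base state in each room. Choose $d$ so that every state that can reach a room can reach its base state in exactly $d$ steps. Split the game into $N$ rounds and reserve the first $d$ steps of each for travel.

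For every room $z$ and round $t$, imagine an independent run of the epoch method from the base state of $z$ during the rest of round $t$. Let $g(z,t)$ be its reward divided by the length of the round. These random values do not depend on which rooms the player chooses.

Now play the room game on $g$, carrying out the imagined run of each chosen room. With full information, the other runs can be simulated. Every policy stays on one cycle of one room $z$ after $|\mathcal V|$ steps, so its reward is at most $(T/N)\,\mathbf E\sum_tg(z,t)+O(T^{2/3})$. The claim follows. □

## 3. Graphs with Two Rooms

Let $\rho_*=0.3178\ldots$ be the unique solution in $(0,1)$ of $\rho(2-\ln\rho)=1$.

**Theorem 3.1.** *If $G$ has at least two rooms, then $R(G,T)\ge\rho_*T-|\mathcal V|-1$. If $G$ is a corridor of two aperiodic rooms, then $R(G,T)=\rho_*T+o(T)$.*

The appendix contains the proof.

## 4. Graphs with Many Rooms

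We begin with the intuition. Suppose that one room of a corridor is rewarding nearly all the time. A natural strategy starts at a random time, walks out of unrewarding rooms, and lingers in rewarding ones. To defeat it, the adversary wants the player to reach the best room at one of its rare bad moments. But an oblivious adversary cannot see where the player is.

Our adversary scatters short-lived decoy rewards with density proportional to $e^{X_i+Y_t}$, where $i$ is the location and $t$ is the time. The best room is placed where $X$ is large, among many decoys. Decoys slow the player down, so she makes most of her progress at the rare times when $Y_t$ is very negative. At those times, the best room imitates its neighbors.

The player could escape by setting her pace according to $X$ alone. We prove that she cannot separate $X$ from $Y$ along any one-way route.

### 4.1. The Construction

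Assume $k\ge4$, and let $n=2^L$ be the largest power of two with $n^2\le k$. We use $N=n$ rounds and the first $n^2$ rooms. The other rooms have reward 0 and are ignored. Group the $n^2$ rooms into $n$ *wings* of $n$ consecutive rooms, and let $i(z)$ be the wing of room $z$. A *cell* is a pair $(i,t)$ of a wing and a round.

Let $\mathcal D$ be the family of dyadic subintervals of $[n]$ of lengths $1,2,\dots,n/2$. Each point lies in $L$ of them. Each proper suffix of $[n]$ is a disjoint union of at most $L$ of them.

Let $\zeta$ be a vector of independent centered Gaussians of variance $1/4$. Its coordinates are $\alpha_I$ and $\beta_I$ for $I\in\mathcal D$, and $\xi_{i,t}$ for each cell. Define
$$
X_i=\sum_{I\ni i}\alpha_I,\qquad Y_t=\sum_{I\ni t}\beta_I,\qquad O_{i,t}=X_i+Y_t+\xi_{i,t},
$$
$$
\mu_i=\frac1n\,e^{X_i-L/8},\qquad M=\sum_i\mu_i .
$$
Both $X_i$ and $Y_t$ have variance $L/4$, so $\mathbf EM=1$. Set $D=10^{-5}L$ and
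$$
q_{i,t}=\min\{1,\ e^{-4D}\mu_i\,e^{Y_t+\xi_{i,t}}\}.
$$
Note that $q_{i,t}$ is a function of $O_{i,t}$ alone.

Given $\zeta$, the *background table* $b$ has independent entries $b(z,t)\sim\mathrm{Bernoulli}(q_{i(z),t})$. We write $\mathbf P$ and $\mathbf E$ for the law of $(\zeta,b)$.

Let $A=\{t:|Y_t|\le D\}$. For a room $z$, let $b^z$ be the table obtained from $b$ by setting the entries $(z,t)$ with $t\in A$ to 1. The adversary uses the table $b^{z^*}$, where $(z^*,\zeta,b)$ is drawn from the law $\mathbf P^*$ defined by
$$
\mathbf E^*F(z^*,\zeta,b)=\mathbf E\sum_z\frac{\mu_{i(z)}}n\,F(z,\zeta,b). \tag{1}
$$
This is a probability law because $\mathbf EM=1$. Under $\mathbf P^*$, the variables $Y$ and $\xi$ keep their original law. Given $(z^*,\zeta)$, the table $b$ keeps its original conditional law.

Let $\mathcal K$ be the event that $M\le e^D$ and $|\xi_{i,t}|\le D$ for all cells.

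**Lemma 4.1.** *For every round $t$,*
$$
\mathbf P^*(t\notin A)\le2e^{-2D^2/L},\qquad \mathbf P^*(\mathcal K^c)\le3e^{-D}+2n^2e^{-2D^2}.
$$
*On $\mathcal K$, for all $i$ and all $t\in A$,*
$$
e^{-6D}\mu_i\le q_{i,t}\le e^{-2D}\mu_i. \tag{2}
$$

*Proof.* If wings $i$ and $j$ share exactly $l$ intervals of $\mathcal D$, then $\mathbf E\mu_i\mu_j=n^{-2}e^{l/4}$. At most a fraction $2^{-l}$ of the pairs do so. Hence $\mathbf EM^2\le\sum_{l\ge0}(e^{1/4}/2)^l<3$. By (1),
$$
\mathbf P^*(M>e^D)=\mathbf E\big[M\,\mathbf 1\{M>e^D\}\big]\le3e^{-D}.
$$
The other probability terms are Gaussian tail bounds. For (2), we have $|Y_t+\xi_{i,t}|\le2D$, and the truncation at 1 is inactive because $e^{-2D}\mu_i\le e^{-D}$. □

### 4.2. What the Player Cannot Learn

A set $\Gamma$ of cells is *monotone* if any two of its cells are comparable coordinatewise. The cells visited by a walk always form a monotone set. For a fixed set $\Gamma$, let
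$$
v_i(\Gamma)=\mathrm{Var}\big(X_i\mid O_{j,t},\ (j,t)\in\Gamma\big).
$$
All the variables are jointly Gaussian, so this is a deterministic number.

**Lemma 4.2.** *Let $\Gamma$ be monotone. Among any $p\ge2\sqrt n$ cells of $\Gamma$ with distinct wings and distinct rounds, there is a cell $(i,t)$ with $v_i(\Gamma)\ge L/2000$.*

*Proof.* List the cells as $(i_1,t_1),\dots,(i_p,t_p)$, with both coordinates strictly increasing. Extra observations only reduce variances. We may therefore enlarge $\Gamma$ to a lattice path, each step of which increases one coordinate by 1.

Call a vector $u$ *invisible* if adding it to $\zeta$ changes no $O_{i,t}$ with $(i,t)\in\Gamma$. The component of $\zeta$ along an invisible vector is independent of its orthogonal complement, which determines all the observations. So if an invisible $u\neq0$ changes $X_i$ by $\Delta$, then
$$
v_i(\Gamma)\ge\frac{\Delta^2}{4\|u\|^2}. \tag{3}
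$$

*Step 1: invisible jumps.* Fix $r<p$. Between the $r$th and $(r+1)$th listed cells, the path takes steps in both directions. It therefore turns at some cell $(x,y)$ strictly between them.

Suppose that the path enters $(x,y)$ from $(x,y-1)$ and leaves to $(x+1,y)$. The indicators $\mathbf 1\{i\ge x+1\}$ and $\mathbf 1\{t\ge y\}$ are then both 0 on all earlier cells of the path, and both 1 on all later cells. For the other kind of turn, the same holds for $\mathbf 1\{i\ge x\}$ and $\mathbf 1\{t\ge y+1\}$.

Add the first indicator to $X$, subtract the second from $Y$, and change $\xi_{x,y}$ by $\pm1$ to cancel the effect at the turn. The dyadic decomposition of the two suffixes realizes these changes by an invisible vector $u_r$ with
$$
\|u_r\|^2\le2L+1\le3L.
$$
This vector changes $X_{i_j}$ by $\mathbf 1\{j>r\}$.

*Step 2: combining the jumps.* For $j\in\mathbb Z$, define the invisible vector
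$$
\bar u_j=\sum_{r=1}^{p-1}\frac{u_r}{j-r-\frac12}.
$$
For $j\in[p]$, it changes $X_{i_j}$ by $\sum_{r<j}(j-r-\frac12)^{-1}\ge\ln j$.

For integers $r$ and $r'$,
$$
\sum_{j\in\mathbb Z}\frac1{(j-r-\frac12)(j-r'-\frac12)}=\pi^2\,\mathbf 1\{r=r'\}.
$$
For $r\ne r'$ this follows from partial fractions and telescoping. For $r=r'$ it is the classical sum of reciprocal odd squares. Consequently
$$
\sum_{j\in\mathbb Z}\|\bar u_j\|^2=\pi^2\sum_r\|u_r\|^2\le3\pi^2pL.
$$
Some $j$ with $p/2<j\le p$ thus has $\|\bar u_j\|^2\le6\pi^2L$. By (3),
$$
v_{i_j}(\Gamma)\ge\frac{(\ln\sqrt n)^2}{24\pi^2L}=\frac{(\ln2)^2}{96\pi^2}\,L>\frac L{2000}.\qquad\square
$$

Fix a deterministic player. Her play against the table $b$ is the *background run*. We say that a round *ends in* the last room inspected during it, and in that room's wing. Let $\nu_i$ be the fraction of the $n$ rounds of the background run that end in wing $i$, so that $\sum_i\nu_i\le1$.

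The next lemma says that the player cannot divide her time in proportion to $\mu$.

**Lemma 4.3.** *The quantity $S=\mathbf E\sum_i\min\{\mu_i,\nu_i\}$ is at most $5e^{-L/16000}$.*

*Proof.* The *transcript* of the background run lists the inspected pairs and their values. It determines $\nu$ and the monotone set $\Gamma$ of cells that contain an inspected pair. Let $\mathcal F$ be generated by the transcript and the values $O_{i,t}$ for $(i,t)\in\Gamma$.

Given $\zeta$, the probability of any feasible transcript is a product of factors $q_{i,t}$ and $1-q_{i,t}$ over its inspected pairs. It depends on $\zeta$ only through the values $O_{i,t}$ on that transcript's set $\Gamma$. By Bayes' rule, the law of $\zeta$ given $\mathcal F$ is therefore the same as if $\Gamma$ had been fixed in advance. In particular, $X_i$ is conditionally Gaussian with variance $v_i(\Gamma)$.

Call wing $i$ *exposed* if $v_i(\Gamma)<L/2000$, and put $\bar\mu_i=\mathbf E[\mu_i\mid\mathcal F]$. For a wing that is not exposed, the moments of the lognormal distribution give
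$$
\mathbf E\big[\min\{\mu_i,\nu_i\}\mid\mathcal F\big]\le\sqrt{\nu_i}\,\mathbf E\big[\sqrt{\mu_i}\mid\mathcal F\big]=e^{-v_i(\Gamma)/8}\sqrt{\nu_i\bar\mu_i}\le e^{-L/16000}\,\frac{\nu_i+\bar\mu_i}2 .
$$
These wings contribute at most $e^{-L/16000}$ to $S$.

Among the cells of $\Gamma$ in exposed wings, take a maximal family with distinct wings and distinct rounds. By Lemma 4.2, it has fewer than $2\sqrt n$ cells. Let $U$ be its set of wings and $U'$ its set of rounds.

By maximality, every round that ends in an exposed wing outside $U$ belongs to $U'$. The exposed wings therefore contribute at most
$$
\frac2{\sqrt n}+\mathbf E\sum_{i\in U}\mu_i\le\frac2{\sqrt n}+\Big(2\sqrt n\;\mathbf E\sum_i\mu_i^2\Big)^{1/2}=\frac2{\sqrt n}+\Big(\frac{2e^{L/4}}{\sqrt n}\Big)^{1/2}\le4e^{-L/25}.\qquad\square
$$

### 4.3. Regret Lower Bound

**Theorem 4.1.** *There is an absolute constant $C$ such that, with $c=10^{-10}$, every graph $G$ with $k$ rooms and every horizon $T$ satisfy*
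$$
R(G,T)\ge(1-Ck^{-c})\,T-2|\mathcal V|.
$$

*Proof.* Small values of $k$ are absorbed into $C$. We apply Lemma 2.1 to the table $b^{z^*}$. Room $z^*$ is rewarding throughout $A$, so we may take $\epsilon_1=2e^{-2D^2/L}$.

Fix a deterministic player. In her run against $b^z$, let $\tau_z$ be the first round in $A$ in which she inspects room $z$, if there is one. Until that inspection, this run coincides with the background run.

Say that she *captures* $z$ if $\tau_z$ exists and round $\tau_z$ of this run ends in $z$. Without a capture, she inspects $z$ in at most one round of $A$, because she cannot return to it.

*Step 1: decoys yield little reward.* Condition on $(z^*,\zeta)$ with $\zeta\in\mathcal K$. Whether a pair $(z,t)$ is inspected does not depend on $b(z,t)$. By (2), the expected number of inspected pairs with $z\ne z^*$, $t\in A$ and $b(z,t)=1$ is at most $e^{-2D}$ times the expected sum of $\mu_{i(z)}$ over all inspected pairs.

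Every inspected pair is either the first one in its room or the first one in its round. Pairs of each kind contribute at most $nM$ to the sum. So the expected number of rounds in $A$ that are won in rooms other than $z^*$ is at most $2nMe^{-2D}\le2ne^{-D}$.

*Step 2: captures are rare.* Write $i^*=i(z^*)$. For a given run, let $N_i(t)$ be the number of rounds before $t$ that end in wing $i$. We split the event that $\mathcal K$ holds and $z^*$ is captured into three cases.

(a) Suppose that $n\mu_{i^*}<1$. By (1), this has probability
$$
\mathbf E\sum_i\mu_i\mathbf 1\{n\mu_i<1\}\le\mathbf E\sum_i\sqrt{\mu_i/n}=e^{-L/32}.
$$

(b) Suppose that $N_{i^*}(\tau_{z^*})\ge n\mu_{i^*}$. The rounds counted here precede the divergence of the two runs, so $\nu_{i^*}\ge\mu_{i^*}$. By (1), this has probability at most $\mathbf E\sum_i\mu_i\mathbf 1\{\nu_i\ge\mu_i\}\le S$.

(c) For the remaining case, fix $\zeta\in\mathcal K$, a wing $i$ with $n\mu_i\ge1$, a room $z$ in that wing, and a round $t\in A$. Let $E_{z,t}$ be the event that, in the run against $b^z$, we have $\tau_z=t$, round $t$ ends in $z$, and $N_i(t)<n\mu_i$.

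The table $b^z$ does not involve $b(z,t)$, so $E_{z,t}$ is independent of $b(z,t)$ given $\zeta$. If $E_{z,t}$ holds and $b(z,t)=1$, then the two runs coincide through the end of round $t$. Hence
$$
q_{i,t}\,\mathbf P(E_{z,t}\mid\zeta)\le\mathbf P\big(\text{in the background run, round $t$ ends in $z$ and }N_i(t)<n\mu_i\ \big|\ \zeta\big).
$$
In the background run, the number of rounds $t$ that end in wing $i$ and have $N_i(t)<n\mu_i$ is at most
$$
\min\{n\nu_i,\lceil n\mu_i\rceil\}\le2n\min\{\nu_i,\mu_i\}.
$$
By (2) we have $\mu_i\le e^{6D}q_{i,t}$, and so
$$
\sum_{z:\,i(z)=i}\ \sum_{t\in A}\frac{\mu_i}n\,\mathbf P(E_{z,t}\mid\zeta)\le2e^{6D}\,\mathbf E\big[\min\{\mu_i,\nu_i\}\mid\zeta\big].
$$
Sum over $i$ and integrate over $\zeta\in\mathcal K$. By (1), case (c) has probability at most $2e^{6D}S$.

*Step 3: collecting the terms.* Concede all rounds to the player if $\mathcal K$ fails or if she captures $z^*$. Concede also round $\tau_{z^*}$ and all rounds outside $A$. Her expected fraction of won rounds is then at most
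$$
\epsilon_2=\mathbf P^*(\mathcal K^c)+e^{-L/32}+3e^{6D}S+\frac1n+2e^{-2D^2/L}+2e^{-D}.
$$
By Lemma 4.3,
$$
e^{6D}S\le5\exp\big((6-6.25)\,10^{-5}L\big).
$$
Together with Lemma 4.1, this gives $\epsilon_1+\epsilon_2=O(e^{-2\cdot10^{-10}L})$. Since $k<4^{L+1}$ and $\ln4<2$, the sum is $O(k^{-c})$. □

### 4.4. Regret Upper Bound

The *width* of $G$ is the largest number of rooms none of which can reach another. A corridor has width 1.

**Theorem 4.2.** *If $G$ has $k$ rooms, all aperiodic, and width $a$, then*
$$
\Big(1-\frac1a\Big)T-|\mathcal V|\ \le\ R(G,T)\ \le\ \Big(1-\frac1{2(a+\lceil\sqrt k\rceil)}\Big)T+o(T).
$$

*Proof.* For the lower bound, reward only one of $a$ mutually unreachable rooms, chosen uniformly. The player can inspect at most one of them, and she sees only zeros before doing so.

For the upper bound, put $m=\lceil\sqrt k\rceil$ and $\epsilon=1/(2(a+m))$. By Dilworth's theorem (Dilworth, 1950), a finite partial order of width $a$ can be partitioned into $a$ chains. Cut these chains of rooms into at most $a+m$ pieces of at most $m$ rooms each.

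In the room game, pick a piece uniformly at random and visit its rooms in order. Leave a room once the loss suffered in it exceeds $\epsilon N$, unless it is the last room of the piece.

If the best room has total loss above $\epsilon N$, the regret is at most $(1-\epsilon)N$. Otherwise, with probability at least $2\epsilon$ the piece contains the best room. The player then never passes that room, and her loss is at most $m(\epsilon N+1)\le N/2+m$. Her expected reward is thus at least $\epsilon N-1$.

In both cases the regret is at most $(1-\epsilon)N+1$. Apply Lemma 2.2 and let $N$ grow. □

## 5. Extension to Full Information

In this section, $o(1)$ denotes quantities that depend only on $k$ and vanish as $k\to\infty$.

**Theorem 5.1.** *Let $G$ have $k$ rooms.*

*(a) For every $T$,*
$$
R^{\rm full}(G,T)\ge\Big(1-(1+o(1))\frac{\ln\ln k}{\ln k}\Big)T-2|\mathcal V|.
$$

*(b) If $G$ is a corridor of aperiodic rooms, then*
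$$
R^{\rm full}(G,T)\le\Big(1-(1-o(1))\frac{\ln\ln k}{\ln k}\Big)T+O(T^{2/3}).
$$

*(c) If all rooms are aperiodic and one of them can reach all the others, then*
$$
R^{\rm full}(G,T)\le\Big(1-\frac{1-o(1)}{\ln k}\Big)T+O(T^{2/3}).
$$

*Proof of (a).* For an integer $m$, put $N=\lceil m^2\ln m\rceil$. Take the largest $m$ with $(eN/m)^m\le k$, so that $m=(1+o(1))\ln k/\ln\ln k$. There are at most $k$ binary strings of length $N$ with at most $m$ zeros. Use them, in lexicographic order, to label the first rooms.

Draw $\sigma\in\{0,1\}^N$ with independent bits, each equal to 0 with probability $p=(m-m^{2/3})/N$. In round $t$, reward exactly the rooms whose labels begin with $\sigma_1\cdots\sigma_{t-1}1$.

By the Chernoff bound, $\sigma$ has more than $m$ zeros with probability at most $e^{-m^{1/3}/3}$. Otherwise, the room labeled $\sigma$ is rewarded in at least $N-m$ rounds. We may thus take $\epsilon_1=o(1/m)$.

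Even with full information, whether a deterministic player wins round $t$ depends only on $\sigma_1,\dots,\sigma_{t-1}$. If she wins round $t$ and $\sigma_t=0$, then all rooms rewarded later lie behind her. This can happen at most once, so $p$ times her expected number of wins is at most 1. Lemma 2.1 applies with $\epsilon_2=1/(pN)=(1+o(1))/m$. □

*Proof of (b) and (c).* By Lemma 2.2, it suffices to treat the room game. Put $\Lambda=\ln k$ and
$$
N=\Big\lceil\frac{\Lambda^2}{\ln^2\Lambda}\Big\rceil,\qquad\epsilon=\frac{\ln\Lambda}\Lambda,\qquad H=\Lambda+\epsilon N,\qquad h=\ln\frac\Lambda{\ln^2\Lambda}.
$$
Then $H+2h=(1+o(1))\Lambda$ and $h=(1-o(1))\ln\Lambda$.

If every room has total loss above $\epsilon N$, any strategy has regret at most $(1-\epsilon)N$. So assume that some room has total loss at most $\epsilon N$. It suffices to bound the player's reward from below.

Write $\ell_t(z)=1-g(z,t)$ and define
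$$
w_t(z)=e^{-\sum_{s<t}\ell_s(z)},\qquad W_t=\sum_zw_t(z),\qquad\lambda_t=\sum_z\frac{w_t(z)}{W_t}\,\ell_t(z).
$$
Then $\Lambda-H\le\ln W_t\le\Lambda$ for all $t\le N+1$. Since $e^{-x}\le1-x/2$ on $[0,1]$, we have $\ln W_t-\ln W_{t+1}\ge\lambda_t/2$. The average $\bar\lambda$ of the $\lambda_t$ is therefore at most $2H/N=O(e^{-h})$.

Both strategies draw a single number $y$, with $\ln y$ uniform on $[\Lambda-H-h,\ \Lambda+h]$.

For (b), play in round $t$ the first room $z=z_t(y)$ with $w_t(1)+\dots+w_t(z)\ge y$, or room $k$ if there is none. Weights never increase, so the player never needs to move backward. Within $(0,W_t]$, the values of $y$ that select room $z$ form an interval of length $w_t(z)$. Her expected reward in round $t$ is thus at least
$$
\frac1{H+2h}\int_{e^{-h}W_t}^{W_t}\big(1-\ell_t(z_t(y))\big)\frac{dy}y\ \ge\ \frac{h-e^h\lambda_t}{H+2h}.
$$
Averaging over $t$ gives $(h-O(1))/(H+2h)=(1-o(1))\ln\Lambda/\Lambda$.

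For (c), wait in the room that reaches all the others until the first round $s$ with $W_s\le y$. Then move to room $z$ with probability $w_s(z)/W_s$ and stay there. If $y\ge W_t$, then $s\le t$, and this probability is at least $w_t(z)/y$. So in round $t$ the player is in room $z$ with probability at least
$$
\frac1{H+2h}\int_{W_t}^{e^hW_t}\frac{w_t(z)}{y^2}\,dy=\frac{1-e^{-h}}{H+2h}\cdot\frac{w_t(z)}{W_t}.
$$
Her average reward is at least $(1-e^{-h})(1-\bar\lambda)/(H+2h)=(1-o(1))/\Lambda$. □

## 6. Conclusions

With bandit feedback, a second room already forces a regret of $0.3178\ldots$ per step. With $k$ rooms, the regret per step is within an inverse power of $k$ of its maximum, however the rooms are connected. In a corridor of aperiodic rooms, full information widens this margin to $(1+o(1))\ln\ln k/\ln k$.

We leave open the best exponent in Theorem 4.1, which our bounds place between $10^{-10}$ and $1/2$. It would also be interesting to allow the player one return to the initial state. Lemma 4.2 relies on her route being monotone, and we do not know whether the polynomial bound survives a second pass.

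## Appendix

*Proof of Theorem 3.1.* We start with the lower bound. Fix a player, and define $\rho>0$ so that her worst-case regret is $\rho T-|\mathcal V|$. We may assume $\rho\le1$. Let $x_s$ be the probability that, when all rewards are 0, she traverses an edge inside room 2 during the first $s$ steps.

Suppose first that the edges inside room 2 always have reward 1 and all other rewards are 0. She sees only zeros until she first uses such an edge, so her expected reward at step $s$ is at most $x_s$. Some policy earns at least $T-|\mathcal V|$. Hence $\rho T\ge T-\sum_sx_s$.

Suppose next that the edges inside room 1 have reward 1 after step $s$ and all other rewards are 0. Room 1 is not reachable from room 2, so she earns at most $(1-x_s)(T-s)$ in expectation. Some policy earns at least $T-s-|\mathcal V|$. Hence $\rho T\ge x_s(T-s)$.

Combining these inequalities gives
$$
1-\rho\le\frac1T\sum_{s=1}^Tx_s\le\frac1T+\int_0^1\min\{1,\rho/u\}\,du=\frac1T+\rho(1-\ln\rho).
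$$
The function $\rho(2-\ln\rho)$ has derivative at least 1 on $(0,1]$, so $\rho\ge\rho_*-1/T$.

For the upper bound, consider the room game. Draw a threshold $\theta\in[0,1]$ with distribution function $F(u)=\min\{1,\rho_*/(1-u)\}$, where $F(1)=1$. Let
$$
u_t=\frac1N\sum_{s<t}\big(1-g(1,s)\big).
$$
Stay in room 1 until the first round with $u_t\ge\theta$, and play room 2 from that round on. This needs only bandit feedback. Round $t$ is played in room 2 with probability $F(u_t)$.

The regret against room 1 is at most
$$
\sum_tF(u_t)\,g(1,t)\le F(u_{N+1})(1-u_{N+1})N\le\rho_*N.
$$
The function $1-F$ is nonincreasing, and the increments of $u_t$ are at most $1/N$. So the regret against room 2 is at most
$$
\sum_t\big(1-F(u_t)\big)\big(1-g(1,t)\big)\le N\int_0^1(1-F(u))\,du+1=N(1-\rho_*+\rho_*\ln\rho_*)+1=\rho_*N+1.
$$
Apply Lemma 2.2 and let $N$ grow. □
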